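\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{{\mathrm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Sharp threshold for high-frequency extinction in noisy FitzHugh-Nagumo media}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how strong a high-frequency signal must be to extinguish all activity in a FitzHugh-Nagumo medium of any dimension. The recovery variable is slow and does not diffuse. The signal and a weak white noise are uniform in space, and the noise strength lies between two powers of the small time-scale ratio. Above an explicit amplitude, given by the equal-area rule, we prove that every bounded Lipschitz initial state is brought to rest in a prescribed ball with high probability, in a time logarithmic in the size of the ball. Below that amplitude, provided the rest state lies on the stable branch of the nullcline, a wave survives. Both results hold up to stretched-exponential times and distances. The threshold is strictly lower than the one at which a single cell loses its excitability.
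\end{abstract}

\maketitle

Excitable tissue can sustain its own activity in the form of pulses, spirals and turbulence, and stopping this activity is a basic problem in physiology. High-frequency (HF) currents offer one way of doing it. They block conduction in nerves \cite{kilbha04}, and they can terminate reentrant arrhythmias in cardiac preparations \cite{tandri11}. Cubero, Baltan\'as and Casado-Pascual \cite{cubero06} described a suppression mechanism for a single noisy FitzHugh-Nagumo (FHN) cell. The HF signal flattens the effective cubic nonlinearity, and above a critical value $\rho_c$ of its scaled amplitude $\rho$ the cell is no longer excitable.

For extended media the picture is less complete. Ratas and Pyragas \cite{ratpyr12} combined averaging with an asymptotic construction of the traveling pulse, and found that the pulse fails at a finite amplitude (see also Ref.~\cite{wei13}). The failure of one wave, however, does not exclude other forms of sustained activity. The rigorous results for HF-driven cables \cite{cerpa23,rodcer26} use contracting rectangles \cite{rausmo78}, and they apply to small amplitudes and to data near rest. Recent theorems on propagation failure \cite{coupad26} concern one-dimensional data trapped between barriers. Recovery is slow and the system does not preserve order, so these methods do not say which amplitude stops \emph{every} pattern.

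In this paper we answer that question for the noisy model of Ref.~\cite{cubero06} with diffusive coupling,
\begin{align}
\eps\,\partial_\tau v&=\eps^2\Delta_X v+v-v^3-w+S+\xi(\tau)+\Gamma(\tau), \label{eq:v}\\
\partial_\tau w&=\gamma v-w+b. \label{eq:w}
\end{align}
Here $X\in\R^d$, $d\ge1$, and the factor $\eps^2$ only fixes the unit of length. The bias $S$ is constant, $\gamma>1$, and $\beta=b-S>0$. The Gaussian white noise $\xi$ has zero mean and correlation $2D\delta(\tau-\tau')$. It is the same at every point, as it would be if it were carried by the applied current. The HF signal is
\[
\Gamma(\tau)=\eps\rho\,\Omega\cos(\Omega\tau+\varphi),\qquad \rho\ge0 .
\]
We fix an arbitrary $\alpha\in(0,1/4)$ and assume throughout that
\begin{equation}
\eps^{3-4\alpha}\le D\le\eps^{1+4\alpha},\qquad \Omega\ge\eps^{-1-\alpha}. \label{eq:regime}
\end{equation}
The choice $D=\eps^2$, for instance, is allowed. Noise eventually produces a spike by a rare fluctuation, so we follow the medium up to the time
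\[
\Lambda=\exp(\eps^{-\alpha}).
\]
Initial data are called $M$-admissible if they are nonrandom, bounded by $M$, and Lipschitz with constant $M/\eps$. Thus both $v$ and $w$ may vary by order one across the width of a front, and no decay at infinity is required.

As in Ref.~\cite{cubero06}, we remove the ripple from the voltage by setting $\hat v=v-\rho\sin(\Omega\tau+\varphi)$. The average of $F(v)=v-v^3$ over the ripple is
\[
f(v)=cv-v^3,\qquad c=1-\tfrac32\rho^2 .
\]
The averaged system has a unique rest state $(v_0,w_0)$, given by
\[
f(v_0)=\gamma v_0+\beta=:W_0,\qquad w_0=W_0+S,
\]
and $v_0<0$. For $c>0$, evaluating the increasing function $\gamma v+\beta-f(v)$ at $v=-\sqrt c$ shows that
\begin{equation}
c<\beta^2/\gamma^2\iff v_0<-\sqrt c\iff W_0>0 . \label{eq:maxwell}
\end{equation}
The same equivalences hold with all inequalities reversed. The value $W_0=0$ is the equal-area (Maxwell) point of the cubic. Our main result is that nothing survives beyond it.

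\begin{theorem}[Extinction]\label{th:ext}
Let $c<\beta^2/\gamma^2$ and $M>0$. There are $K,\eps_0>0$, depending only on $d,\gamma,b,S,\rho,\alpha,M$, such that the following holds for $\eps<\eps_0$, for $D$ and $\Omega$ as in \eqref{eq:regime}, and for all $M$-admissible data. If $1\le L\le\Lambda$, then with probability at least $1-\eps$,
\begin{equation}
|\hat v-v_0|+|w-w_0|\le K\eps^\alpha\quad\text{whenever}\quad |X|\le L,\quad (2d+6)\log(L/\eps)\le\tau\le\Lambda . \label{eq:main}
\end{equation}
Moreover, let $X_1\in\R^d$, $1\le\tau_1\le\Lambda$ and $K\eps^\alpha\le\delta\le1$. The expected fraction of the cylinder $\{|X-X_1|\le1,\ \tau_1\le\tau\le\tau_1+1\}$ on which $|\hat v-v_0|>\delta$ is at most $K\delta^{-2}(e^{-\tau_1}+\Lambda^{-1})$.
\end{theorem}

By periodic extension or reflection, \eqref{eq:main} gives complete extinction in a periodic or no-flux box of diameter at most $L$. The next theorem shows that the condition on $c$ is sharp in $\R^d$.

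\begin{theorem}[Survival]\label{th:surv}
Let $\beta^2/\gamma^2<c<3v_0^2$. There are $M,\kappa>0$ such that, for every $\delta_*>0$, all sufficiently small $\eps$, and $D$ and $\Omega$ as in \eqref{eq:regime}, some $M$-admissible data have the following property. With probability at least $1-\eps$, at every time $\tau\le\Lambda$ one has $\hat v>0$ on a hyperplane on which the first coordinate of $X$ is constant and within $\delta_*(1+\tau)$ of $\kappa\tau$.
\end{theorem}

For $\beta<\gamma$ the extinction threshold is therefore
\begin{equation}
\rho_*=\sqrt{\frac23\left[1-\frac{(b-S)^2}{\gamma^2}\right]} . \label{eq:rhostar}
\end{equation}
The condition $c<3v_0^2$ says that the rest state lies on the stable left branch of the cubic. It is equivalent to $\beta>\gamma k-2k^3$ with $k=\sqrt{c/3}$. It always holds for $\rho$ near $\rho_*$. If $\gamma\ge2$ and it holds at $\rho=0$, then it holds for all $\rho<\rho_*$. For the values $\gamma=4$, $b=2.8$, $S=0.32$ used in Ref.~\cite{cubero06}, we get $\rho_*\approx0.641$, whereas $\rho_c=\sqrt{2(1-\eps)/3}\approx0.81$.

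Let us indicate where the difficulty lies. If $w-S$ stayed positive, every front would retreat. However, a region with large $w$ hyperpolarizes its neighbors and can lower their $w$ below $S$. This effect disappears when $\nabla w$ is small, but $w$ has no diffusion to smooth it. Our main observation is that $\nabla w$ decays nevertheless, as long as the voltage profile is linearly stable. The noise then prevents the profile from remaining unstable.

\medskip
We begin by removing the noise and the HF signal from the equations. The letter $C$ denotes constants independent of $\eps$, $D$, $\Omega$, $\varphi$ and the $M$-admissible data, and $\eps$ is always sufficiently small. Put
\[
x=X/\eps,\quad t=\tau/\eps,\quad \nu=\eps\Omega,\quad\theta=\nu t+\varphi,\quad \sigma=\sqrt{2D/\eps},\quad s=\eps^\alpha .
\]
Then $1/\nu\le s$ and $\eps^{1-2\alpha}\le\sigma\le2s^2$. With a standard Brownian motion $B$, Eq.~\eqref{eq:v} becomes
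\[
\ud v=[\Delta v+F(v)-w+S+\rho\nu\cos\theta]\,\ud t+\sigma\,\ud B .
\]
Let $\ud z=-z\,\ud t+\sigma\,\ud B$ with $z(0)=0$. After subtracting $z$ from $v$, large invariant rectangles \cite{rausmo78} give a unique global solution for each continuous path $B$. Define the events
\[
\G_t=\{|z|\le s\text{ on }[0,t]\},\qquad \G=\G_{2\Lambda/\eps}.
\]
The supremum of $|z|/\sigma$ over any unit interval has a uniformly Gaussian tail. Hence, for each fixed $n$,
\begin{equation}
\PP(\G^c)\le C\eps^{-1}\Lambda\exp(-\eps^{-2\alpha}/C)\le\Lambda^{-n}. \label{eq:bad}
\end{equation}
The pointwise bounds that follow hold on $\G_t$ up to time $t$.

Let $(\bar v,\bar w)$ be the spatially uniform solution that starts at $(v_0+\rho\sin\varphi,w_0)$. In both theorems $a=3v_0^2-c$ is positive, and we claim that
\begin{equation}
|\bar v-\rho\sin\theta-v_0|+|\bar w-w_0|\le Cs . \label{eq:hom}
\end{equation}
Let $P(\theta,y)$ be the zero-mean periodic primitive in $\theta$ of $F(v_0+y+\rho\sin\theta)-f(v_0+y)$. It is a polynomial in $y$. Set
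\[
y=\bar v-\rho\sin\theta-z-v_0,\qquad y_1=y-P(\theta,y)/\nu,\qquad y_2=\bar w-w_0+\eps\gamma\rho\cos\theta/\nu .
\]
As long as $|y|,|y_2|\le1$, we have
\[
\dot y_1=-ay_1-y_2+O(s+y_1^2),\qquad \dot y_2=\eps[\gamma y_1-y_2+O(s)] .
\]
The combination $y_3=y_2+\eps\gamma y_1/a$ obeys $\dot y_3=\eps[-(1+\gamma/a)y_3+O(s+y_1^2)]$. Integrating this equation, and then the one for $y_1$, we find that the running maximum $y_*$ of $|y_1|+|y_2|$ satisfies $y_*\le C(s+y_*^2)$. Initially $y_*=O(s)$, so \eqref{eq:hom} follows by continuity.

The differences $\tilde u=v-\bar v$ and $q=w-\bar w$ solve
\[
\tilde u_t=\Delta\tilde u+F(\bar v+\tilde u)-F(\bar v)-q,\qquad q_t=\eps(\gamma\tilde u-q).
\]
Since $\bar v$ is bounded, the rectangle $|\tilde u|\le C$, $|q|\le2\gamma C$ is invariant for large $C$. Heat kernel estimates then bound $\nabla\tilde u$, and the second equation bounds $\nabla q$. Consequently $\nabla\tilde u$ solves a heat equation with a bounded source. Thus, for $t\ge1$, $\tilde u(\cdot,t)$ is bounded in $C^{2,1/2}(\R^d)$, $\tilde u_t$ is bounded, and $\nabla\tilde u_t$ and $\nabla^3\tilde u$ are locally square integrable.

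Now define
\[
u=\tilde u-[P(\theta,\tilde u)-P(\theta,0)]/\nu,\qquad g(u)=f(v_0+u)-f(v_0).
\]
The function $u=\tilde u\,[1+O(s)]$ has the same regularity and bounds as $\tilde u$. Substitution and \eqref{eq:hom} give
\begin{equation}
u_t=\Delta u+g(u)-q+e_1,\qquad q_t=\eps(\gamma u-q+e_2). \label{eq:uq}
\end{equation}
Here $e_1$ is a combination of $\tilde u$, $q$ and $|\nabla\tilde u|^2$, and $e_2$ is a multiple of $\tilde u$. The multipliers are polynomials in $\tilde u$ whose coefficients are $O(s)$ and independent of $x$. Therefore
\begin{equation}
|e_1|\le Cs(|u|+|q|+|\nabla u|),\qquad |e_2|\le Cs|u|,\qquad |\nabla e_1|+|\nabla e_2|\le Cs(|\nabla u|+|\nabla q|), \label{eq:err}
\end{equation}
the last bound for $t\ge1$. In terms of $U=v_0+u=\hat v+O(s)$ and $W=W_0+q=w-S+O(s)$,
\begin{equation}
U_t=\Delta U+f(U)-W+e_1,\qquad W_t=\eps(\gamma U+\beta-W+e_2). \label{eq:UW}
\end{equation}
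We fix a common bound $C_0\ge|W_0|$ for $|u|$, $|U|$ and $|W|$, and write $B_R(x)$ for the ball of radius $R$ about $x$.

\medskip
Let us next find a local criterion for extinction. It rests on two elementary facts.

\begin{lemma}\label{le:int}
Given $C_0$, $\ell$ and $\eta>0$, there is $R$ with the following property. If $|U|\le C_0$ in $B_R(x)\times[t-R,t]$, and $U_t-\Delta U\le-\eta$ at the points of this set where $U>\ell$, then $U(x,t)\le\ell$. The symmetric statement holds for lower bounds.
\end{lemma}

\begin{proof}
For large $R$, the function $h(x',t')=\ell+\eta|x'-x|^2/(8d)+\eta(t-t')/2$ exceeds $U$ on the parabolic boundary. It satisfies $h\ge\ell$ and $h_{t'}-\Delta h=-3\eta/4$. Hence $U-h$ cannot have a positive maximum.
\end{proof}

To measure how far a profile is from being planar, we use the quantity of Sternberg and Zumbrun \cite{stezum98},
\[
A[U]=|\nabla U|^2\,\big|\nabla(\nabla U/|\nabla U|)\big|^2,
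\]
with $A[U]=0$ where $\nabla U=0$. Almost everywhere, $|\nabla^2U|^2=\big|\nabla|\nabla U|\big|^2+A[U]$.

\begin{lemma}\label{le:planar}
Let $c>0$ and $\omega>0$. Let $V$ be a bounded $C^2$ solution of $\Delta V+f(V)=\omega$ on $\R^d$ with $A[V]=0$. Then either $V>-\sqrt c$ everywhere, or $V$ is a constant smaller than $-\sqrt c$.
\end{lemma}

\begin{proof}
The solution is real analytic. If it is not constant, $\nabla V$ has a fixed direction on an open set, so $V$ depends on one variable only. In either case $V''=\Pi'(V)$, where $\Pi(v)=(v^2-c)^2/4+\omega v$, and $V'^2/2-\Pi(V)$ is constant. Let $V_-$ and $V_+$ be the infimum and supremum of $V$. Each is attained by a limit of translates of $V$, so $\Pi(V_-)=\Pi(V_+)$ and $\Pi'(V_-)\ge0$.

Suppose that $V_-\le-\sqrt c$. By strict convexity, $\Pi$ is strictly increasing on $[V_-,-\sqrt c]$. For $v>-\sqrt c$ we have $\Pi(v)\ge\omega v>\Pi(-\sqrt c)$. Thus $\Pi>\Pi(V_-)$ on $(V_-,\infty)$, and $V_+=V_-$. The constant differs from $-\sqrt c$ because $f(V)=\omega>0$.
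\end{proof}

When $c>0$, we call a point \emph{excited} if $U>v_1:=-\sqrt{c/2}$ there.

\begin{lemma}\label{le:local}
Let $0<c<\beta^2/\gamma^2$. There are $\tau_*,R_*,\eta_*>0$ such that, on $\G$ and for small $\eps$, every excited point $(x,t)$ with $1+\tau_*/\eps\le t\le2\Lambda/\eps$ satisfies
\begin{equation}
\eps\int_{t-\tau_*/\eps}^{t}\int_{B_{R_*}(x)}\big(|\nabla W|^2+A[U]+U_t^2\big)\ge\eta_* . \label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:maxwell}, $W_0>0$. Put $\tau_a=\log(4C_0/W_0)$ and $\tau_*=\tau_a+2+2C_0/W_0$. If the lemma is false, there are $\eps_n\to0$, solutions $(U_n,W_n)$, and excited points at which the left side of \eqref{eq:local}, with radius $n$, tends to zero. Translate these points to $x=0$, and parametrize the time interval by the slow time $\tau\in[0,\tau_*]$. Then $U_n(0,\tau_*)>v_1$. The $W_n$ are uniformly Lipschitz in $(x,\tau)$, so a subsequence converges locally uniformly. Since $\nabla W_n\to0$ in $L^2_{\rm loc}$, the limit is a function $\omega(\tau)$ of time alone.

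First we bound $\omega$ from below. Suppose that $\omega(\tau)<W_0$ at some $\tau>0$. Since $f\ge W_0$ on $(-\infty,v_0]$, Eq.~\eqref{eq:UW} and Lemma~\ref{le:int} give $U_n(0,\tau)\ge v_0$ for large $n$. By the equation for $W$ and Fatou's lemma, $\omega'\ge W_0-\omega$ almost everywhere on $\{\omega<W_0\}$. Hence $W_0-\omega\le2C_0e^{-\tau}$, and
\[
\omega\ge W_0/2\quad\text{on }[\tau_a,\tau_*].
\]

Next we show that a large quiescent region appears. Along a further subsequence, $\int_{B_n(0)}(A[U_n]+|\partial_tU_n|^2)\to0$ for almost every $\tau\in J=(\tau_a+1,\tau_*)$. For such $\tau$ the sequence $U_n(\cdot,\tau)$ is precompact in $C^2_{\rm loc}$, and each limit $V$ satisfies the hypotheses of Lemma~\ref{le:planar} with $\omega=\omega(\tau)$. Suppose that all these limits, at all these times, satisfy $V>-\sqrt c$. Then
\[
4f(V)=4V(\sqrt c-V)(V+\sqrt c)\le c(V+\sqrt c)\le\gamma V+\beta ,
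\]
so $\gamma V+\beta-\omega\ge3\omega-4\Delta V$. Choose a smooth, compactly supported probability density $j$ with $8C_0\|\Delta j\|_{L^1}\le W_0$. We obtain $\int j(\gamma V+\beta-\omega)\ge W_0$. Integrating the equation for $W_n$ against $j$ and using Fatou's lemma, we conclude that $\omega$ increases by at least $W_0|J|>2C_0$ over $J$. This is impossible. Hence there is $\tau_b\in J$ at which a subsequence of $U_n(\cdot,\tau_b)$ converges locally uniformly to a constant below $-\sqrt c$.

Finally we show that this region cannot be invaded. The function $\Theta(r)=\sqrt c\tanh(r\sqrt{c/2})$ solves $\Theta''+f(\Theta)=0$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, let $h(x)=\Theta(\langle x\rangle-\ell)+\eta$. Then
\[
\Delta h+f(h)=\Theta'\Delta\langle x\rangle-\Theta''/\langle x\rangle^2+O(\eta)\le C(\ell^{-1}+\eta).
\]
Fix $\ell$ large and $\eta>0$ small, so that the right side is at most $W_0/4$ and $h(0)\le v_1$. We have $h>-\sqrt c$ everywhere, and $h>\sqrt c$ on the boundary of some ball $\mathcal B$ centered at $0$. For large $n$, $W_n-e_1\ge W_0/3$ on any fixed ball during $[\tau_a,\tau_*]$. Since $f\le0$ on $[\sqrt c,\infty)$, Lemma~\ref{le:int} gives $U_n\le\sqrt c<h$ on $\partial\mathcal B$ during $[\tau_b,\tau_*]$. Also $U_n\le h$ in $\mathcal B$ at time $\tau_b$. The scalar comparison principle yields $U_n(0,\tau_*)\le h(0)\le v_1$, a contradiction.
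\end{proof}

\medskip
We now turn to the effect of the noise. Consider the quadratic form
\[
Q_t(\psi)=\int\big[|\nabla\psi|^2-f'(U(x,t))\psi^2\big]\,\ud x .
\]
Given $\mu\in(0,1)$, put $R_\mu=\mu^{-1/2}$. We call $(y,t)$ \emph{unstable} if $Q_t(\psi)<-\mu\int\psi^2$ for some $\psi\in C_c^\infty(B_{R_\mu}(y))$. The following lemma says that an unstable point forces the profile to move.

\begin{lemma}\label{le:escape}
Fix $\mu$ and let $T=\log^2\eps$. There is $C_\mu$ such that, for small $\eps$, all $y$, and $1\le t\le2\Lambda/\eps-T$,
\[
\PP\big(\G\cap\{(y,t)\text{ is unstable}\}\big)\le C_\mu T\,\EE\Big[\one_\G\int_t^{t+T}\!\!\int_{B_{R_\mu+1}(y)}u_t^2\Big]+3\,\PP(\G^c).
\]
\end{lemma}

\begin{proof}
The event $\mathcal U=\G_t\cap\{(y,t)\text{ is unstable}\}$ is determined by the noise up to time $t$. Let $\delta>0$ be small, depending on $\mu$. Let $\mathcal S$ be the part of $\mathcal U\cap\G_{t+T}$ on which
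\begin{equation}
|U(x,t')-U(x,t)|\le\delta\quad\text{for all }x\in B_{R_\mu}(y),\ t'\in[t,t+T]. \label{eq:stay}
\end{equation}
Put $m=\eps^{1-\alpha}$. For a path $B$, let $B^+$ be the path obtained by adding the drift $m/\sigma$ during $[t,t+T]$. We claim that $B$ and $B^+$ cannot both belong to $\mathcal S$.

Suppose that they do. The corresponding solutions $(v,w)$ and $(v^+,w^+)$ agree at time $t$, and they are bounded by $C$ up to time $t+T$. Hence $|w^+-w|\le C\eps T\le m/2$. The difference $Z=v^+-v$ vanishes at time $t$ and satisfies
\[
\partial_{t'}Z\ge\Delta Z+kZ+m/2,\qquad k=\int_0^1F'(v+\lambda Z)\,\ud\lambda,\qquad |k|\le C .
\]
By the maximum principle, $m/C\le Z\le C$ on $\R^d\times[t+1,t+T]$. Let $\psi$ be a test function exhibiting the instability, with $\int\psi^2=1$. Integration by parts gives $\int\psi^2\Delta Z/Z\ge-\int|\nabla\psi|^2$. Therefore, on $[t+1,t+T]$,
\begin{equation}
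\frac{\ud}{\ud t'}\int\psi^2\log Z\ge\int\big(k\psi^2-|\nabla\psi|^2\big). \label{eq:log}
\end{equation}
Both solutions obey \eqref{eq:stay}, so on the support of $\psi$
\[
k(x,t')=F'\big(U(x,t)+\rho\sin(\nu t'+\varphi)\big)+O(\delta+s).
\]
The first term is periodic in $t'$, with period $2\pi/\nu$ and mean $f'(U(x,t))$. Choose $\delta$ so that the error term is at most $\mu/2$ for small $\eps$. Integrating \eqref{eq:log} gives $\log(C/m)\ge\mu(T-1)/2-C/\nu$, which is false for small $\eps$. This proves the claim.

We thus have $\one_{\mathcal S}(B)+\one_{\mathcal S}(B^+)\le\one_{\mathcal U}(B)$. Condition on the past up to time $t$. By the Cameron-Martin formula, the laws of $B$ and $B^+$ differ in total variation by $O(m\sqrt T/\sigma)=O(\eps^\alpha|\log\eps|)$. Hence $\PP(\mathcal S)\le\frac23\PP(\mathcal U)$, that is, $\PP(\mathcal U)\le3\PP(\mathcal U\setminus\mathcal S)$.

On $\G\cap(\mathcal U\setminus\mathcal S)$, inequality \eqref{eq:stay} fails at some $(x,t')$. Since $\nabla U$ is bounded, $|U(\cdot,t')-U(\cdot,t)|\ge\delta/2$ on a ball of radius $\delta/C\le1$ about $x$. By the Cauchy-Schwarz inequality, the integral of $u_t^2$ in the statement is then at least $\delta^{d+2}/(CT)$. The lemma follows.
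\end{proof}

\medskip
Three weighted energy identities connect Lemmas~\ref{le:local} and \ref{le:escape}.

\begin{proof}[Proof of Theorem~\ref{th:ext}]
Fix $X_1\in\R^d$ and $1\le\tau_1\le\Lambda$, and define
\[
\chi=e^{-|\eps x-X_1|-|\eps t-\tau_1|},\qquad \av{H}=\eps^{d+1}\int_1^{2\tau_1/\eps}\!\!\int_{\R^d}\chi H\,\ud x\,\ud t,\qquad r=e^{-\tau_1}.
\]
We shall estimate $\N=\av{u^2+q^2+|\nabla u|^2}$ on the event $\G$, where it is finite. The constants below do not depend on $X_1$ or $\tau_1$, and they do not depend on $\mu$ until $\mu$ is fixed.

Almost everywhere, $|\nabla\chi|=|\chi_t|=\eps\chi$. Also, $\eps^d\int\chi\,\ud x\le Cr$ when $t$ is within $O(1/\eps)$ of either end of the time interval. Integration by parts in time therefore gives
\begin{equation}
|\av{\partial_tH}|\le\eps\av{|H|}+C\eps r\sup|H| . \label{eq:parts}
\end{equation}

The first identity that follows from \eqref{eq:uq} is
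\[
\partial_t\Big(\frac{u^2}2+\frac{q^2}{2\eps\gamma}\Big)=\nabla\cdot(u\nabla u)-|\nabla u|^2+ug(u)-\frac{q^2}\gamma+ue_1+\frac{qe_2}\gamma .
\]
By \eqref{eq:parts}, the left side uses up only half of the term $q^2/\gamma$. With \eqref{eq:err}, we get
\[
\av{|\nabla u|^2+q^2/(2\gamma)-ug(u)}\le Cs\N+Cr .
\]
We always have
\begin{equation}
ug(u)=-u^2(u^2+3v_0u+3v_0^2-c)\le-(3v_0^2/4-c)u^2. \label{eq:sector}
\end{equation}
If $c\le0$, this gives $\N\le Cr$, and we may pass directly to \eqref{eq:key} below. Assume from now on that $c>0$. Then $v_0<v_1$, and $f'\le-c/2$ on $(-\infty,v_1]$. Hence $ug(u)\le-cu^2/2+C\one_{\rm exc}$, where $\one_{\rm exc}$ is the indicator of the excited set. It follows that $\N\le C\av{\one_{\rm exc}}+Cr$.

The weight $\chi$ varies by a bounded factor over each cylinder in \eqref{eq:local}, and the times before $1+\tau_*/\eps$ contribute at most $Cr$. Writing $A=A[U]$, we obtain from Lemma~\ref{le:local} and Fubini's theorem
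\begin{equation}
\N\le C\av{|\nabla q|^2+A+u_t^2}+Cr . \label{eq:one}
\end{equation}

The second identity, with $G(u)=\int_0^ug=O(u^2)$, is
\[
u_t^2=\nabla\cdot(u_t\nabla u)-\partial_t\big(\tfrac12|\nabla u|^2-G(u)+qu\big)+\eps u(\gamma u-q+e_2)+u_te_1 .
\]
It gives $\av{u_t^2}\le C\eps(\N+r)+Cs\,\N^{1/2}\av{u_t^2}^{1/2}$. Since $\eps\le s^2$,
\begin{equation}
\av{u_t^2}\le Cs^2(\N+r). \label{eq:two}
\end{equation}

The third identity comes from differentiating \eqref{eq:uq} in $x$. With $p=|\nabla u|$, it reads
\[
\partial_t\Big(\frac{p^2}2+\frac{|\nabla q|^2}{2\eps\gamma}\Big)=\nabla\cdot(p\nabla p)-|\nabla p|^2+f'(U)p^2-A-\frac{|\nabla q|^2}\gamma+O(s)\big(p^2+|\nabla q|^2\big).
\]
The spatial integral of the first three terms on the right against $\chi$ equals
\[
-Q_t(\sqrt\chi\,p)+\frac{\eps^2}4\int\chi p^2 .
\]
To localize $Q_t$, choose $\zeta\in C_c^\infty(B_{R_\mu}(0))$ with $\int\zeta^2=1$ and $\int|\nabla\zeta|^2\le C\mu$, and put $\psi_y=\zeta(\cdot-y)\sqrt\chi\,p$. Expanding the square gives the standard formula \cite{cycon87}
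\[
\int Q_t(\psi_y)\,\ud y=Q_t(\sqrt\chi\,p)+\int|\nabla\zeta|^2\int\chi p^2 .
\]
If $(y,t)$ is not unstable, then $-Q_t(\psi_y)\le\mu\int\psi_y^2$. If it is unstable, we use $f'\le1$, $p\le C$ and $\eps R_\mu\le1$ to get $-Q_t(\psi_y)\le C\chi(y,t)$. Thus
\[
-Q_t(\sqrt\chi\,p)\le C\mu\int\chi p^2+C\int\chi\one_{\rm unst},
\]
where $\one_{\rm unst}$ is the indicator of the unstable set. Applying \eqref{eq:parts} to the left side of the third identity, we obtain
\begin{equation}
\av{|\nabla q|^2+A}\le C(\mu+s)\N+C\av{\one_{\rm unst}}+Cr . \label{eq:three}
\end{equation}

Insert \eqref{eq:two} and \eqref{eq:three} into \eqref{eq:one}, and fix $\mu$ so small that the multiples of $\N$ can be absorbed for small $\eps$. The result is
\begin{equation}
\N\le C\av{\one_{\rm unst}}+Cr\quad\text{on }\G. \label{eq:det}
\end{equation}
Next integrate Lemma~\ref{le:escape} against $\chi$. Since $\eps T\le1$, the weight varies by a bounded factor over each window, and the last $T$ units of time contribute at most $Cr$. Together with \eqref{eq:two}, this gives
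\begin{align*}
\EE\big[\one_\G\av{\one_{\rm unst}}\big]&\le CT^2\,\EE\big[\one_\G\av{u_t^2}\big]+Cr+C\PP(\G^c)\\
&\le CT^2s^2\,\EE[\one_\G\N]+Cr+C\PP(\G^c).
\end{align*}
As $Ts\to0$, it follows from \eqref{eq:det} that
\begin{equation}
\EE[\one_\G\N]\le C\big[e^{-\tau_1}+\PP(\G^c)\big]. \label{eq:key}
\end{equation}

On the unit cylinder in the statement of the theorem, $\chi\ge e^{-2}$. Since $\hat v-v_0=u+O(s)$ on $\G$, the assertion on the expected fraction follows from \eqref{eq:key}, \eqref{eq:bad} and Chebyshev's inequality.

To prove \eqref{eq:main}, recall that on $\G$ the functions $u$ and $q$ are uniformly Lipschitz in $(x,t)$ for $t\ge1$. If $|u|+|q|>s$ at some point of the cylinder, then $\N\ge\eps^{d+1}s^{d+3}/C\ge\eps^{2d+4}/C$. Cover the ball $|X|\le L$ by $CL^d$ unit balls, and let $\tau_1$ run over the integers from $\lfloor(2d+6)\log(L/\eps)\rfloor$ to $\Lambda$. For large $K$, Markov's inequality bounds the probability that \eqref{eq:main} fails by
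\[
\PP(\G^c)+C\eps^{-2d-4}L^d\big[(\eps/L)^{2d+6}+\Lambda\,\PP(\G^c)\big].
\]
By \eqref{eq:bad}, this is less than $\eps$ for small $\eps$.
\end{proof}

\medskip
Let us now consider amplitudes below the threshold. Under the hypothesis of Theorem~\ref{th:surv}, $-\sqrt c<v_0<-\sqrt{c/3}$ and $W_0<0$. The cubic $g$ then has three zeros $0<u_m<u_+$, with $v_0+u_+>0$ and $\int_0^{u_+}g>0$. We use two classical facts about the scalar equation $u_t=u_{xx}+g(u)$ \cite{fifmcl77,sat76,hen81}. First, it has a front $\Phi(x-\kappa t)$ with speed $\kappa>0$, which decreases from $u_+$ to $0$ and satisfies $\Phi(x)\le Ce^{-\sqrt a\,x}$. Second, this front is stable in the following sense. There are $\delta_1,K_1,\lambda_1>0$ such that, if uniformly continuous data lie within $\delta\le\delta_1$ of $\Phi$ in the supremum norm, the solution $u^*$ satisfies
\begin{equation}
\sup_x|u^*(x,t)-\Phi(x-\kappa t-x')|\le K_1\delta e^{-\lambda_1t}\quad(t\ge0)\qquad\text{for some }|x'|\le K_1\delta . \label{eq:fm}
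\end{equation}

We need a version that is insensitive to what happens behind the front. Fix $u_1\in(u_m,u_+)$ with $v_0+u_1>0$ and $\int_0^{u_1}g>0$. Fix $\delta_0>0$ such that $g(u)/u\le-a/2$ for $0<|u|\le\delta_0$.

\begin{lemma}\label{le:front}
Given $C_0\ge u_+$, there is $\delta>0$ such that, for each sufficiently large $T_0$, there are $R,Y,\eta>0$ with the following property. Suppose that on $[-R,\infty)\times[0,T_0]$ the function $u$ is Lipschitz in $x$ and
\[
|u|\le C_0,\qquad|u_t-u_{xx}-g(u)|\le\eta,\qquad|u(x,0)-\Phi(x)|\le\delta .
\]
Then, for $0\le t\le T_0$, we have $u(-R/2,t)\ge u_1$, and $|u(x,t)|\le\delta_0$ for $x\ge Y$. Moreover, for some $x_*$ with $|x_*-\kappa T_0|\le1$,
\begin{equation}
|u(x,T_0)-\Phi(x-x_*)|\le\delta\quad\text{for }x\ge x_*-R. \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta\le\delta_1$ with $(K_1+2)\delta<\min(1,\delta_0,u_+-u_1)$, and take $T_0$ with $K_1e^{-\lambda_1T_0}\le1/2$. Extend $u(\cdot,0)-\Phi$ continuously by a constant to $x<-R$, and let $u^*$ solve the scalar equation on $\R$ with the resulting data. The maximum principle gives
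\[
|u-u^*|\le Ce^{CT_0}\big(\eta+e^{-(x+R)}\big)\quad\text{on }[-R,\infty)\times[0,T_0].
\]
For large $R$ and small $\eta$, the right side is at most $\delta/2$ when $x\ge-3R/4$, and $\Phi(1-R/2)\ge u_+-\delta/2$. Together with \eqref{eq:fm}, this proves the first two assertions, with $Y$ large. It also proves \eqref{eq:step} for $x\ge-3R/4$, with $x_*=\kappa T_0+x'$.

It remains to show that $|u(x,T_0)-u_+|\le\delta/2$ on $[x_*-R,-3R/4]$. For small $\eta_0>0$ we have $g(u_1)>\eta_0$ and $\int_y^{u_1}(g-\eta_0)>0$ for all $y\in[-C_0,u_1)$. Hence $\Psi''+g(\Psi)=\eta_0$ has an increasing solution on some interval $[0,Y_0]$ with
\[
\Psi(0)=-C_0,\qquad\Psi(Y_0)=u_1,\qquad\Psi'(Y_0)=0 .
\]
Extend it to the right by the constant $u_1$. If $\eta\le\eta_0$, then $\Psi(x+R)$ is a subsolution on $[-R,-R/2]\times[0,T_0]$, and it lies below $u$ on the parabolic boundary. Thus $u\ge u_1$ on $[Y_0-R,-R/2]\times[0,T_0]$.

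In this region, wherever $|u-u_+|>\delta/2$, the value $g(u)$ is bounded away from zero and has the sign of $u_+-u$. For small $\eta$, Lemma~\ref{le:int} therefore applies from both sides, with a radius $R_0$ independent of $T_0$ and $R$. It gives the required bound once $T_0\ge R_0$, $\kappa T_0-1\ge Y_0+R_0$ and $R\ge4R_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:surv}]
Let $x$ now denote the first coordinate, and take the data $v=v_0+\rho\sin\varphi+\Phi(x)$, $w=w_0$. We work on $\G$. Put $\lambda=\sqrt a/2$. Choose $T_0$ in Lemma~\ref{le:front} so large that $\lambda(\kappa T_0-1)\ge1$ and $1/T_0\le\delta_*$. Choose $K_2\ge C_0e^{\lambda Y}$ with $2\Phi(x)\le K_2e^{-\lambda x}$ for all $x$.

We construct positions $x_n$, with $x_0=0$ and $|x_{n+1}-x_n-\kappa T_0|\le1$, such that at time $nT_0$
\begin{equation}
|u-\Phi(\cdot-x_n)|\le\delta\ \text{ on }[x_n-R,\infty),\qquad |u|\le K_2E_n,\quad|q|\le\sqrt\eps\,E_n\ \text{ on }\R, \label{eq:ind}
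\end{equation}
where $E_n=e^{-\lambda(x-x_n)}$. This holds for $n=0$. Assume it for $n$, and consider the next interval of length $T_0$. By \eqref{eq:uq} and \eqref{eq:err},
\[
u_t=u_{xx}+k_1u_x+k_2u+k_3q,\qquad\partial_t|q|\le C\eps|u| ,
\]
where $|k_1|\le Cs$, $|k_2|\le C$ and $|k_3|\le2$. In addition, $k_2\le-a/2+Cs$ wherever $|u|\le\delta_0$.

The pair $(|u|,|q|)$ is a subsolution of a cooperative linear system. By comparison, both components are at most $(K_2+1)e^{C(t-nT_0)}E_n$. The inequality for $|q|$ then improves this to $|q|\le2\sqrt\eps\,E_n$ for small $\eps$. In particular, $|e_1-q|\le\eta$ for $x\ge x_n-R$. Lemma~\ref{le:front} now provides $x_{n+1}$ and the first bound in \eqref{eq:ind} for $n+1$.

The lemma also gives $|u|\le\delta_0$ for $x\ge x_n+Y$. There $\pm K_2E_n$ are barriers for $u$, because $K_2(\lambda^2-a/2+Cs)+4\sqrt\eps<0$. For $x\le x_n+Y$ we have $|u|\le C_0\le K_2E_n$ directly. Since $E_n\le E_{n+1}/2$, the induction closes.

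For $nT_0\le t\le(n+1)T_0$, Lemma~\ref{le:front} gives $\hat v\ge v_0+u_1-Cs>0$ at $x=x_n-R/2$. This point is within $t/T_0+R+\kappa T_0$ of $\kappa t$. Returning to the variables $(X,\tau)$ and using \eqref{eq:bad} completes the proof.
\end{proof}

\medskip
It is useful to compare these results with earlier ones. The equal-area rule is the classical condition for the failure of a pulse with slow recovery, and pulse failure under HF stimulation was analyzed in Ref.~\cite{ratpyr12}. Theorem~\ref{th:surv} is also to be expected from the stability theory of deterministic and noisy pulses \cite{jon84,eicgna20}. We proved it in order to have both sides of the threshold in the same regime \eqref{eq:regime}. The new statement is Theorem~\ref{th:ext}, according to which the failure of the planar pulse entails the extinction of all other activity. The elementary energy estimate \eqref{eq:sector} gives global decay only for $c<3v_0^2/4$, which means $\rho>0.695$ for the parameter values quoted above.

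Several tools in the proof are borrowed. The use of $A[U]$ to show that a profile is nearly planar, followed by a count of the regions where it is not, parallels the Liouville theorem of Liu, Wang, Wei and Wu for stable solutions of scalar elliptic equations \cite{liu23}. The bound \eqref{eq:two} is a local dissipation estimate of the kind used for extended gradient systems \cite{galsli01}. Lemma~\ref{le:escape} is a quantitative, stochastic form of the principle that threshold trajectories of a monotone system are unordered \cite{hir88}. It applies here because $w$ is almost frozen during the time needed to escape.

The restrictions of the result should be kept in mind. The proof gives no numerical value for $\eps_0$. It does not cover $\rho=\rho_*$, a time-dependent bias, or noise that varies in space. We also do not prove extinction down to $\rho_*$ when $D=0$. The lower bound on $D$ enters only through Lemma~\ref{le:escape}, so \eqref{eq:det} remains valid without noise. Any deterministic activity that persists beyond $\rho_*$ must therefore keep returning to linearly unstable voltage profiles.

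In conclusion, for slow recovery and weak common noise, the amplitude needed to extinguish a FHN medium from an arbitrary admissible state is given by Eq.~\eqref{eq:rhostar}, whatever the dimension. The time required grows at most logarithmically with the size of the medium. For $\rho_*<\rho<\rho_c$ the isolated cells remain excitable in the sense of Ref.~\cite{cubero06}, and yet the medium that they form returns to rest.

\end{document}
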